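\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\hg}{\widehat{\nabla}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\headit}[1]{\smallbreak\noindent\textit{#1}\ \ }

\title{Online Feedback Optimization for Networks of Saturating Agents:\\
Global Tracking at Convex Rates under Monotone Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online feedback optimization (OFO) can track the optimum of a network of non-compliant agents when the implemented input is a random affine function of the command. Many devices instead saturate, at random levels that are hidden from the controller and may be correlated. The expected cost is then non-convex and can be flat on large sets. We give a controller that tracks its global minimum, using one gradient measurement and one compliance bit per agent and step.

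We assume scalar commands with box constraints, randomness that is i.i.d.\ in time, a smooth convex cost, monotone Lipschitz responses with concave means, and a monotone selection condition. The last condition holds for independent saturation levels, and for positively dependent levels when the cost is supermodular, as in linearized voltage regulation on a radial feeder. With unbiased measurements, the time-averaged optimality gap per agent is $O(N^{-1/2})$ after $N$ steps on a static problem, and $O(\gamma^{1/3})$ when the gradient of the cost drifts at speed $\gamma$. For hard saturation in these two cases, strong convexity improves the rates to $O(N^{-1}\log N)$ and $O(\gamma^{2/3})$. The constants do not depend on the distribution of the saturation levels. Apart from the logarithm, the four rates are optimal even for a fully compliant agent.
\end{abstract}

\clearpage
\tableofcontents
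\clearpage

\section{Introduction}
\label{s:intro}

This paper concerns real-time optimization of a network whose agents may deliver less than they are asked for. A photovoltaic (PV) unit, for instance, follows its setpoint only up to the available power, and nearby units lose power under the same clouds.

We work in the framework of Lauand and Bernstein \cite{LB}. At time $n$, a network of $d$ agents receives a command $u_n\in[0,1]^d$, implements an input $x_n$, and produces an output $y_n$:
\[
x^i_n=\varphi^i(u^i_n,\Phi_{n+1}),\qquad y_n=Cx_n+Dr_n .
\]
The sequence $\{\Phi_n\}$ is independent and identically distributed (i.i.d.) with unknown law, and $\{r_n\}$ is an unknown deterministic disturbance. Performance is measured by a convex function $g^{(n)}(x)=g_x^{(n)}(x)+g_y^{(n)}(Cx+Dr_n)$. Its gradient at $x_n$ can be computed from $C$ and measurements of $(x_n,y_n)$. The problem to be solved at time $n$ is
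\begin{equation}
F_n^*=\min_{u\in[0,1]^d}F_n(u),\qquad F_n(u):=\E\big[g^{(n)}(\varphi(u,\Phi))\big].
\label{e:prob}
\end{equation}

The analysis in \cite{LB} treats affine $\varphi$ and strongly convex costs. Stochastic gradient descent with step-size $\alpha$ then has asymptotic mean-square error $O(\alpha+\varepsilon_m+\gamma^2/\alpha^2)$, where $\varepsilon_m$ is the measurement error and $\gamma$ the speed of the optimizer.

The simplest nonlinear response is the \emph{hard cap} $x^i=\min(u^i,\Phi^i)$. It creates three difficulties. The function $F_n$ is not convex. Its $i$th partial derivative carries the factor $\Prob\{\Phi^i\ge u^i\}$, which may be tiny or zero, so gradient descent stalls. Finally, when caps are correlated, what matters is the marginal cost of an agent \emph{on the event that it complies}. If this event is rare, then its samples are out of date, because the other agents move between them.

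\head{Contributions:}
We show that, under a monotone selection condition, these difficulties do not affect the rate of tracking. The controller lowers each command slowly until the agent responds, and then takes a gradient step proportional to the time it waited. Denote the global optimality gap per agent, averaged over a window, by
\[
\clE(N,T):=\frac1{dT}\sum_{n=N}^{N+T-1}\E\big[F_n(u_n)-F^*_n\big].
\]
Under Assumptions (A1)--(A4) below and for $\alpha\le1/(4L)$, Theorem~\ref{t:convex} gives
\begin{equation}
\clE(N,T)\le c\Big[\frac1{\alpha T}+\alpha L+\varepsilon_m+\gamma T\Big]\qquad\text{for all }N\ge0,\ T\ge1 .
\label{e:main1}
\end{equation}
Here $c$ is an absolute constant, $L$ is the smoothness constant of the normalized cost, and $\gamma$ now bounds the drift of its gradient. The law of $\Phi$ does not appear. The assumptions cover hard and soft caps that are independent. They also cover positively dependent caps if the cost is supermodular.

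For hard caps of either kind and $\mu$-strongly convex costs, Theorem~\ref{t:strong} gives, on windows of length $T=\lceil100/(\alpha\mu)\rceil$,
\begin{equation}
\limsup_{N\to\infty}\clE(N,T)\le c\Big[\alpha L+\varepsilon_m+\frac{\gamma^2}{\mu^3\alpha^2}\Big].
\label{e:main2}
\end{equation}
This has the form of the affine bound, and it controls the mean-square error of the implemented inputs.

Proposition~\ref{t:limits} shows that the resulting exponents are optimal, and that \eqref{e:prob} is NP-hard if the selection condition is removed. For independent agents with hard saturation, Theorem~\ref{t:indep} gives a second controller that also allows two-sided limits and non-smooth costs that vary arbitrarily.

\head{Relevant Literature:}

\headit{Online feedback optimization.}
See \cite{BDS,survey} for the compliant case. The affine theory of \cite{LB} allows full random matrices and general convex constraints, so it is not contained in ours. Nonlinear random responses are allowed in \cite{LD}, but the point tracked there is performatively stable and need not be optimal. Deterministic saturation is treated by anti-windup in \cite{HDT}.

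\headit{Hidden convexity.}
Convex reformulations of \eqref{e:prob} are known in inventory theory. They are due to Feng and Shanthikumar \cite{FS} and Chen, Gao and Pang \cite{CGP} for independent agents, and to Chen and Gao \cite{CG} for positively dependent caps with supermodular costs. Our structural assumptions are modeled on these works. What is new here is the controllers and their rates.

The closest algorithms are for static problems. They use a change of variables that, for caps, relies on independence and on a lower bound $\mu_c>0$ for the probability of compliance. Chen, He, Hu and Ye \cite{CHHY} reach accuracy $\epsilon$ for smooth costs with $\widetilde O(\epsilon^{-2})$ samples, with constants that diverge as $\mu_c\to0$. Fatkhullin, He and Hu \cite{FHH} treat general hidden convex problems. They need $\widetilde O(\mu_c^{-4}\epsilon^{-3})$ samples, or $\widetilde O(\mu_c^{-4}\epsilon^{-1})$ under hidden strong convexity. Regret $O(N^{2/3})$ under a regular reparameterization is proved in \cite{GLH}. For caps, our results remove $\mu_c$ and allow dependence and time variation. For independent caps and non-smooth costs they reduce $\epsilon^{-3}$ to $\epsilon^{-2}$ measurements.

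\headit{Online learning.}
We borrow the potential argument of mirror descent \cite{NY} and the step-sizes of \cite{Zin,HAK}. Using a waiting time in place of an unknown inverse probability is the idea of geometric resampling \cite{NB}. Our one-sided bias is in the spirit of implicit exploration \cite{KNVM}. Gradient updates over random cycles are used for a single product with random capacity in \cite{CSD}. The statistical lower bounds follow the block construction of \cite{BGZ}.

\head{Organization:}
Section~\ref{s:main} contains the assumptions, the controllers and the main results. Section~\ref{s:ex} works through examples, including voltage regulation, and Section~\ref{s:conc} lists open questions. Proofs are collected in the Appendix.

\section{Main Results}
\label{s:main}

\subsection{Preliminaries}

\head{Notation:}
The Euclidean norm is $\|\cdot\|$, and $\partial_i$ is the $i$th partial derivative. The vector $(t,x^{-i})$ is $x$ with its $i$th entry replaced by $t$. The history $\clF_n$ determines $u_n$ and is independent of $\Phi_{n+1}$. We write $u_n^*$ for a minimizer of $F_n$. The letters $c,c_0$ denote positive absolute constants that may change from line to line.

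\head{Assumptions:}

\head{(A1)} Let $\mathsf X$ be a compact box containing $[0,1]^d$ and all responses. Each $g^{(n)}$ is continuously differentiable and $\mu$-strongly convex on $\mathsf X$, where $\mu\in[0,1]$ and $\mu=0$ means convex. There are $L\ge1$ and $\gamma\ge0$ such that for all $i,n$ and $x,x'\in\mathsf X$,
\[
\begin{gathered}
|\partial_ig^{(n)}(x)|\le1,\qquad
|\partial_ig^{(n)}(x)-\partial_ig^{(n)}(x')|\le L\|x-x'\|_\infty,\\
|\partial_ig^{(n+1)}(x)-\partial_ig^{(n)}(x)|\le\gamma .
\end{gathered}
\]

\head{(A2)} For each $i$ there is a measurable slope $a^i(t,\Phi)\in[0,1]$ such that
\[
\varphi^i(u,\Phi)=\varphi^i(0,\Phi)+\int_0^ua^i(t,\Phi)\,dt ,
\]
and $p_i(t):=\E[a^i(t,\Phi)]$ is nonincreasing on $[0,1]$.

\head{(A3)} (Monotone selection.) For all $i,n,u$, the function
\[
K^i_n(t;u):=\frac{1}{p_i(t)}\,\E\big[a^i(t,\Phi)\,\partial_ig^{(n)}(\varphi(u,\Phi))\big]
\]
is nondecreasing in $t$ on $\{p_i>0\}$.

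\head{(A4)} Whenever $u_n^i>0$, the controller obtains a bit $e^i_n\in\{0,1\}$ and a gradient measurement $\hg^i_n\in[-1,1]$, both $\clF_{n+1}$-measurable, with
\[
\E[e^i_n\mid\clF_n,\Phi_{n+1}]=a^i(u^i_n,\Phi_{n+1}),\qquad
\big|\E[\hg^i_n\mid\clF_n,\Phi_{n+1},e^i_n]-\partial_ig^{(n)}(x_n)\big|\le\varepsilon_m .
\]

The unit bounds on commands, slopes and gradients are normalizations. No lower bound on $p_i$ and no density for $\Phi$ is assumed.

For a hard cap, $a^i(t,\Phi)=\mathbf 1\{\Phi^i\ge t\}$, and $e^i_n=\mathbf 1\{x^i_n=u^i_n\}$ records whether the agent complied. For other responses, $e_n^i$ is obtained by tossing a coin whose bias is the realized slope. Thus (A4) is the counterpart of the assumption in \cite{LB} that the realized gain can be recovered.

In words, (A3) says that the scenarios in which an agent still responds to a large command are those in which its marginal cost is higher. It follows from a condition of the type used in \cite{CG}.

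\head{(P)} We have $\Phi=(\Phi^1,\dots,\Phi^d)$ with real entries, and the agents are partitioned into clusters $S$ whose vectors $\Phi^S$ are mutually independent. If $i,j$ belong to the same cluster, then $\partial_ig^{(n)}$ is nondecreasing in $x^j$. For each $i\in S$ and each bounded, measurable, coordinatewise nondecreasing $\psi$, the conditional mean $\E[\psi(\Phi^S)\mid\Phi^i]$ is a nondecreasing function of $\Phi^i$.

\smallskip
Singleton clusters give independent agents and place no further restriction on the cost. A single cluster gives positively dependent agents and a supermodular cost.

\begin{lemma}
\label{t:models}
Under (A1), Assumptions (A2) and (A3) hold in each of the following cases.

\noindent{\upshape(i)} $x^i=A^iu^i+b^i$, with $A^i\in[0,1]$ and any joint law of the bounded variables $(A^i,b^i)_{i\le d}$.

\noindent{\upshape(ii)} Condition (P) holds, and each agent has one of the responses
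\[
\min(u,\Phi^i)\ \ \text{with }\Phi^i\ge0,\qquad
\Phi^i(1-e^{-u/\Phi^i})\ \text{ or }\ \frac{u\Phi^i}{u+\Phi^i}\ \ \text{with }\Phi^i>0 .
\]
\end{lemma}

In case (ii), and in case (i) with $b=0$, the realized slope is a function of $(u^i_n,x^i_n)$ when $u_n^i>0$.

\subsection{The Back-Off Controller and Global Tracking}

Fix a step-size $0<\alpha\le1/(4L)$. The controller of agent $i$ keeps a state $w^i_n$, with $w^i_0\in[0,1]$, and issues the command $u^i_n=\max(w^i_n,0)$. When $w^i_n\le0$ it sets $(e^i_n,\hg^i_n)=(1,-1)$ in place of a measurement. It repeats the following cycle, without synchronizing its cycles with those of the other agents.

\head{Back off.} Apply
\begin{equation}
w^i_{n+1}=w^i_n-\alpha
\label{e:down}
\end{equation}
up to and including the first step $\hat n$ at which $e^i_{\hat n}=1$. Let $\tau\ge1$ be the number of these steps, and set
\begin{equation}
z=\hg^i_{\hat n}+\min(4\alpha L\tau,\,3)\ \in[-1,4].
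\label{e:z}
\end{equation}

\head{Recover.} For the next $\tau$ steps, ignore the measurements and apply
\begin{equation}
w^i_{n+1}=\min\big\{1,\ w^i_n+\alpha(1-z/4)\big\}.
\label{e:up}
\end{equation}

A cycle that starts at $w$ lasts $2\tau$ steps and ends at $\min\{1,w-\alpha\tau z/4\}$. For a compliant agent $\tau=1$, and this is a gradient step with a small offset.

Two facts explain the design. First, a cycle may last of order $1/\alpha$ steps, but the \emph{mean response} typically changes by only $O(\alpha)$ during it. This is because the slope of the mean response equals the probability that the back-off stops. Second, the offset in \eqref{e:z} turns the error caused by an outdated gradient into an overestimate. An overestimate is harmful only if the agent should be delivering more. At most $p_i(w)$ more is available, while the wait is on average at most $1/p_i(w)$, so the two factors cancel.

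\begin{theorem}
\label{t:convex}
Under (A1)--(A4), the controller \eqref{e:down}--\eqref{e:up} with $0<\alpha\le1/(4L)$ satisfies \eqref{e:main1}.
\end{theorem}

\begin{theorem}
\label{t:strong}
Let the assumptions of Theorem~\ref{t:convex} hold with $\mu>0$. Set $\bmu=\mu$ if all agents have hard caps and (P) holds. Otherwise set $\bmu=\mu\min_ip_i(1)$, and assume that this is positive. Then, with $T=\lceil100/(\alpha\bmu)\rceil$ and for every $N\ge0$,
\begin{equation}
\clE(N,T)\le c\Big[e^{-\alpha\bmu N/100}+\alpha L+\varepsilon_m+\frac{\gamma^2}{\bmu^3\alpha^2}\Big].
\label{e:strong}
\end{equation}
Moreover, the optimal responses $x^*_n=\varphi(u_n^*,\Phi_{n+1})$ satisfy
\[
\frac1{dT}\sum_{n=N}^{N+T-1}\E\|x_n-x_n^*\|^2\le\frac2\mu\,\clE(N,T).
\]
\end{theorem}

Substituting step-sizes in the two bounds gives the rates announced in the abstract.

\begin{corollary}
\label{t:rates}
Let $\varepsilon_m=0$, and suppose that the step-size indicated lies in $(0,1/(4L)]$. In the setting of Theorem~\ref{t:convex}:

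\noindent{\upshape(i)} If $\gamma=0$ and $\alpha=(LN)^{-1/2}$, then $\clE(0,N)\le c\sqrt{L/N}$.

\noindent{\upshape(ii)} If $\alpha=(\gamma/L^2)^{1/3}$ and $T=\lceil(\alpha\gamma)^{-1/2}\rceil$, then $\clE(N,T)\le c(L\gamma)^{1/3}$ for all $N$.

\smallskip\noindent In the setting of Theorem~\ref{t:strong}:

\noindent{\upshape(iii)} If $\gamma=0$ and $\alpha=100\log N/(\bmu N)$, then $\clE(N,T)\le cL\log N/(\bmu N)$.

\noindent{\upshape(iv)} If $\alpha=(\gamma^2/L)^{1/3}/\bmu$, then $\limsup_N\clE(N,T)\le c(L\gamma)^{2/3}/\bmu$.
\end{corollary}

\head{Optimality and the role of (A3):}
The exponents cannot be improved, and (A3) cannot simply be deleted.

\begin{proposition}
\label{t:limits}
{\upshape(i)} Let $\mu\in\{0,1\}$, $L=1$ and $\varepsilon_m=0$. Consider one compliant agent, and any controller that learns about the cost only through the measurements in (A4). For each $N,T$ there is a static instance with
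\[
\clE(N,T)\ge c_0(N+T)^{-(1+\mu)/2}.
\]
For each sufficiently small $\gamma>0$ there is an instance with $\limsup_T\clE(0,T)\ge c_0\gamma^{(1+\mu)/3}$.

\noindent{\upshape(ii)} Computing the optimal value in \eqref{e:prob} is NP-hard for known, strongly convex quadratic costs, even if all agents share one hard cap that is uniform on $\{1/2,1\}$.
\end{proposition}

\subsection{Independent Agents and Non-Smooth Costs}

When the agents are independent, there is no need to wait for compliance. Suppose that $x^i_n=\Proj_{I^i_{n+1}}(u^i_n)$ for a random nonempty closed interval $I^i_{n+1}\subset[0,1]$. This includes upper limits, lower limits, and opting out (an interval reduced to a point). Consider
\begin{equation}
u^i_{n+1}=\Proj_{[0,1]}\big\{u^i_n-\alpha_n\,\partial_ig^{(n)}(u^i_n,x_n^{-i})\big\}.
\label{e:aw}
\end{equation}
The derivative is taken as if agent $i$ alone had complied. It needs no further measurement, since the output would then have been $y_n+C_i(u^i_n-x^i_n)$, where $C_i$ is the $i$th column of $C$. For a quadratic cost with Hessian $H$, the direction is $\partial_ig^{(n)}(x_n)+H_{ii}(u^i_n-x^i_n)$. This is an anti-windup loop with gain $H_{ii}$.

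\begin{theorem}
\label{t:indep}
Suppose that the intervals are independent across agents and i.i.d.\ in time. Let $\{g^{(n)}\}$ be any deterministic sequence of $\mu$-strongly convex functions on $[0,1]^d$, with $\mu\ge0$. Let $(\partial_ig^{(n)})_{i\le d}$ be a measurable selection of subgradients, with entries in $[-1,1]$, evaluated exactly in \eqref{e:aw}. Then for every $v\in[0,1]^d$,
\[
\sum_{n=0}^{N-1}\E[F_n(u_n)-F_n(v)]\le
\begin{cases}
d\sqrt N, & \alpha_n=N^{-1/2},\\[2pt]
\dfrac{d}{2\mu}(1+\log N), & \mu>0,\ \ \alpha_n=\dfrac1{\mu(n+1)} .
\end{cases}
\]
\end{theorem}

These are the classical bounds for online gradient descent with compliant agents, with the same constants.

\section{Examples}
\label{s:ex}

The examples in this section are analytical; no simulations are reported.

\subsection{Toy Problems}

\head{The exact gradient stalls:}
Take one agent with $g(x)=\frac12(x-\frac14)^2$ and $u_0=1$. Let the cap equal $1$ with probability $\epsilon$, and $1/2$ otherwise. Stochastic gradient descent on $F$ uses the direction $e_ng'(x_n)$. While $u_n>1/2$, it moves with probability $\epsilon$ and by at most $\alpha$. It therefore spends at least $1/(2\alpha\epsilon)$ steps on average with a gap of at least $1/32$, and it never moves if $\epsilon=0$. The bound \eqref{e:strong} is uniform in $\epsilon$.

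\head{A fitted linear gain is biased:}
Keep the same cost and let the cap be uniform on $[0,1]$. The optimal command is $u^*=1/4$. There $g'(x)\le0$, with strict inequality whenever the agent saturates. Hence both $g'(x)$ and $(x/u)g'(x)$ have negative mean at $u^*$. The optimum is thus not an equilibrium of the mean dynamics, whether non-compliance is ignored or treated as a random gain.

\head{Dependence matters:}
Take two agents with $g(x)=\frac14(x^1+x^2-1)^2$ and a common cap that is uniform on $\{0,1\}$. Optimal commands satisfy $u^1+u^2=1$, whereas the mean direction in \eqref{e:aw} vanishes at $(2/3,2/3)$. Condition (P) holds, so Theorem~\ref{t:convex} applies to the back-off controller.

\subsection{Real-Time Optimal Power Flow}

Let $x^i=\min(u^i,\Phi^i)$ be the active power of the $i$th PV unit, where $\Phi^i\ge0$ is the available power. Let $y$ be the vector of voltage magnitudes. The active-power and voltage terms of the cost in \cite{LB} have the form
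\[
g^{(n)}(x)=\kappa_P\sum_i(x^i-\bar P^i_n)^2+\kappa_y\|Cx+Dr_n-\mathbf 1\|^2 ,
\]
in which we take $\bar P_n$ to be a deterministic target. The Hessian is $2\kappa_PI+2\kappa_yC^{\intercal}C$. In the linearized branch flow model of a radial feeder, the entries of $C$ are proportional to sums of line resistances \cite{FCL}. They are nonnegative, so the cost is supermodular.

Suppose that $\Phi^i=\xi_i(Z^i)$, where each $\xi_i$ is nondecreasing and $Z$ is a Gaussian vector with unit variances and nonnegative correlations. This allows arbitrary marginals, including atoms, and dependence ranging from independence to a single common cloud.

For each $i$ we can write $Z=bZ^i+Z^\perp$, with $b\ge0$ and $Z^\perp$ independent of $Z^i$. So $\E[\psi(\Phi)\mid Z^i]$ is nondecreasing whenever $\psi$ is. Conditioning on $\Phi^i$ averages this function over ordered intervals, which preserves monotonicity. Hence (P) holds with one cluster.

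After the cost is normalized, \eqref{e:main2} holds for measurements satisfying (A4). The bound is the same for all such marginals and correlation matrices, and the controller needs to know neither.

\section{Conclusions}
\label{s:conc}

Under monotone selection, feedback tracks the global optimum of a network of saturating agents at the rates of convex optimization, however rarely the agents comply. Several questions remain open.

\head{$\bullet$} The back-off controller relies on an exact compliance bit and on caps that are i.i.d.\ in time. What is lost if the bit is noisy, or if the caps form a Markov chain?

\head{$\bullet$} Smoothness is used to bound the error in an outdated gradient. Is the rate $N^{-1/2}$ attainable for dependent agents with non-smooth costs?

\head{$\bullet$} Inverter ratings couple active and reactive power. Can such constraints be handled with bounds that remain independent of the distribution?

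\appendix
\section{Technical Proofs}

Define the mean response, up to an additive constant, and an associated potential by
\[
m_i(u)=\int_0^up_i(t)\,dt,\qquad V_i(u,v)=\int_v^u[m_i(t)-m_i(v)]\,dt .
\]
All integrals are oriented. The function $V_i(\cdot,v)$ is convex, is minimized at $v$, and has a $1$-Lipschitz derivative. In particular $0\le V_i(u,v)\le\frac12(u-v)^2$. For $x=\varphi(u,\Phi)$ and $x'=\varphi(v,\Phi)$, Fubini's theorem gives
\begin{equation}
\E\big[\partial_ig^{(n)}(x)(x^i-x'^i)\big]=\int_{v^i}^{u^i}K^i_n(t;u)\,dm_i(t).
\label{e:fubini}
\end{equation}

\headit{Proof of Lemma~\ref{t:models}.}
In case (i) the slope does not depend on $t$, so neither do $p_i$ and $K^i_n$.

In case (ii), write $s$ for the value of $\Phi^i$. The slope $a(t,s)$ is $\mathbf 1\{s\ge t\}$, $e^{-t/s}$ or $s^2/(t+s)^2$. Each lies in $[0,1]$ and is nonincreasing in $t$, which gives (A2). Each is nondecreasing in $s$, so $x^j$ is nondecreasing in $\Phi^j$. Each also satisfies
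\begin{equation}
a(t,s)\,a(t',s')\ge a(t,s')\,a(t',s)\qquad\text{for }t\le t',\ s\le s'.
\label{e:tp2}
\end{equation}
This is immediate for the indicator, and follows from $\partial_t\partial_s\log a\ge0$ for the other two.

Let $S$ be the cluster of $i$. By (P), averaging $\partial_ig^{(n)}(x)$ over the other clusters gives a nondecreasing function of $\Phi^S$. Hence $k(\Phi^i):=\E[\partial_ig^{(n)}(x)\mid\Phi^i]$ is nondecreasing. Let $s,s'$ be independent copies of $\Phi^i$. For $t\le t'$ in $\{p_i>0\}$,
\[
2p_i(t)p_i(t')\big[K^i_n(t';u)-K^i_n(t;u)\big]
=\E\Big[\big(k(s')-k(s)\big)\big(a(t,s)a(t',s')-a(t,s')a(t',s)\big)\Big],
\]
which is nonnegative by \eqref{e:tp2}. \qed

\medskip
The next inequality explains why hard saturation does not weaken strong convexity.

\begin{lemma}
\label{t:path}
Let $g$ be $\mu$-strongly convex on $[0,1]^d$, $\mu\ge0$, with a selection of subgradients $(\partial_ig)$. Let $I^i\subset[0,1]$ be nonempty closed intervals. For $u,v\in[0,1]^d$ put $x^i=\Proj_{I^i}(u^i)$ and $x'^i=\Proj_{I^i}(v^i)$. Then
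\[
g(x)-g(x')+\mu\sum_i\int_{v^i}^{u^i}\big[\Proj_{I^i}(t)-x'^i\big]dt\le\sum_i\partial_ig(u^i,x^{-i})\,(x^i-x'^i).
\]
\end{lemma}

\begin{proof}
The $i$th integral equals $\frac12(x^i-x'^i)^2+(u^i-x^i)(x^i-x'^i)$. Indeed, both expressions are Lipschitz in $u^i$, vanish at $u^i=v^i$, and have derivative $x^i-x'^i$ almost everywhere.

By strong monotonicity of the subdifferential, $\partial_ig(u^i,x^{-i})-\partial_ig(x)=\lambda_i(u^i-x^i)$ for some $\lambda_i\ge\mu$. (If $u^i=x^i$, both sides vanish.) Since $x'^i\in I^i$, the projection satisfies $(u^i-x^i)(x^i-x'^i)\ge0$. Therefore
\[
\partial_ig(u^i,x^{-i})(x^i-x'^i)\ge\partial_ig(x)(x^i-x'^i)+\mu(u^i-x^i)(x^i-x'^i).
\]
Sum over $i$ and use $\sum_i\partial_ig(x)(x^i-x'^i)\ge g(x)-g(x')+\frac\mu2\|x-x'\|^2$.
\end{proof}

We can now split the optimality gap into one term per agent. From here on, $\bmu$ is either zero or the value specified in Theorem~\ref{t:strong}. In both cases $\bmu\le1$.

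\begin{lemma}
\label{t:kernel}
Under (A1)--(A3), there are functions $J^i_n(t;u)$, defined where $p_i(t)>0$, such that:

\noindent{\upshape(a)} $|J^i_n|\le1$, and $J^i_n(t;u)$ is nondecreasing in $t$;

\noindent{\upshape(b)} $|J^i_n(t;u)-J^i_{n'}(t;u')|\le L\|u-u'\|_\infty+\gamma|n-n'|$;

\noindent{\upshape(c)} $J^i_n(u^i;u)=K^i_n(u^i;u)$;

\noindent{\upshape(d)} for all $u,v\in[0,1]^d$,
\[
F_n(u)-F_n(v)\le\sum_i\Big[\int_{v^i}^{u^i}J^i_n(t;u)\,dm_i(t)-\bmu V_i(u^i,v^i)\Big].
\]
\end{lemma}

\begin{proof}
If $\bmu\le\mu\min_ip_i(1)$, take $J=K$. This is an average of $\partial_ig^{(n)}(\varphi(u,\Phi))$ under a probability measure that does not depend on $(n,u)$, and each $\varphi^i$ is $1$-Lipschitz. So (a)--(c) follow from (A1) and (A3). Part (d) follows from strong convexity, \eqref{e:fubini}, and
\[
\tfrac12\E(x^i-x'^i)^2\ge\tfrac12[m_i(u^i)-m_i(v^i)]^2=\int_{v^i}^{u^i}[m_i(t)-m_i(v^i)]\,p_i(t)\,dt\ge p_i(1)V_i(u^i,v^i).
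\]

For hard caps under (P) and $\bmu=\mu$, take
\[
J^i_n(t;u)=\E\big[\partial_ig^{(n)}(u^i,x^{-i})\mid\Phi^i\ge t\big],\qquad x=\varphi(u,\Phi).
\]
The bounds in (a) and (b) hold as before. The integrand is nondecreasing in the caps of the cluster of $i$, so the proof of Lemma~\ref{t:models} gives monotonicity in $t$. Part (c) holds because $x^i=u^i$ on $\{\Phi^i\ge u^i\}$. Part (d) is the expectation of Lemma~\ref{t:path} with $I^i=[0,\min(\Phi^i,1)]$.
\end{proof}

The only fact needed about the length of a cycle is the following.

\begin{lemma}
\label{t:hazard}
Let $0\le q_0\le q_1\le\dots\le1$. Let $\tau\ge1$ be a bounded integer random variable with $\Prob\{\tau=j+1\}=q_j\Prob\{\tau>j\}$ for $j\ge0$. Then $\Lambda:=\sum_{j<\tau}q_j$ satisfies $\E[\tau\Lambda]\le2\E[\tau]$.
\end{lemma}

\begin{proof}
With $S_j=\Prob\{\tau>j\}$ we have $\sum_{k\ge j}q_kS_k=S_j$. Since $q_j\le q_{\max(j,k)}$,
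\[
\E[\tau\Lambda]=\sum_{j,k\ge0}q_jS_{\max(j,k)}\le2\sum_{j\ge0}\sum_{k\ge j}q_kS_k=2\sum_{j\ge0}S_j=2\E[\tau].\qedhere
\]
\end{proof}

Both tracking theorems follow from one weighted inequality.

\begin{lemma}
\label{t:weighted}
Let the assumptions of Theorem~\ref{t:convex} hold, with $\gamma\le\alpha$. Fix $N\ge0$, $0<\theta\le\alpha/6$ and $v\in[0,1]^d$. Put $\rho_n=e^{-\theta|n-N|}$ and $\chi=\max\{0,\,24\theta/\alpha-\bmu/4\}$. Then
\[
\frac1d\sum_{n\ge0}\rho_n\E[F_n(u_n)-F_n(v)]\le\frac{4\rho_0}\alpha+c\,(\alpha L+\varepsilon_m+\chi)\sum_{n\ge0}\rho_n .
\]
\end{lemma}

\begin{proof}
Fix an agent and drop the index $i$, except that $u_n$ remains the full vector of commands. Write $V(t)=V_i(t,v^i)$ and $\beta=4\alpha L\le1$.

\headit{Step 1: the boundary.}
Set $p(t)=1$ and $J_n(t;u)=-1$ for $t\le0$, and $p(t)=0$ for $t>1$. Extend $m$ and $V$ accordingly. Then $p$ is nonincreasing and $m$ is concave on $\mathbb R$. Parts (a), (b) and (d) of Lemma~\ref{t:kernel} are preserved. Part (c), (A4), and the rule for $w_n\le0$ give, at every step,
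\begin{equation}
\E[e_n\mid\clF_n]=p(w_n),\qquad
\Big|\E\big[e_n\big(J_n(w_n;u_n)-\hg_n\big)\mid\clF_n\big]\Big|\le\varepsilon_m\,p(w_n).
\label{e:unbiased}
\end{equation}
The product is read as zero when $e_n=0$.

A cycle that starts at $w>0$ stops backing off no later than the first step with a nonpositive state. It therefore stays above $-2\alpha$. A cycle that starts at $w\le0$ has $\tau=1$ and $z=\beta-1\le0$, so it ends at or above $w$. Consequently
\[
-1\le-3\alpha\le w_n\le1,\qquad V(w_n)\le2,\qquad\tau\le1/\alpha+2\le2/\alpha .
\]
Define
\[
R_n=\int_v^{w_n}J_n(t;u_n)\,dm(t)-\bmu V(w_n).
\]
If $w_n\ge0$, this is the agent's term in Lemma~\ref{t:kernel}(d). If $w_n<0$, replacing $w_n$ by the command $0$ decreases the integral and changes $V$ by at most $2|w_n|\le6\alpha$. Hence
\begin{equation}
F_n(u_n)-F_n(v)\le\sum_i(R^i_n+6\alpha).
\label{e:split}
\end{equation}

\headit{Step 2: notation for one cycle.}
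Consider a cycle that starts at time $s$ in state $w$, and ends at time $s'=s+2\tau$ in state $w'$. Its measurement is taken at time $\hat n=s+\tau-1$, in state $\hat w=w-\alpha(\tau-1)$. Almost surely $p(\hat w)>0$. Put
\[
\rho'=\rho_{s'},\qquad\hat J=J_{\hat n}(\hat w;u_{\hat n}),\qquad\iota=\min(\beta\tau,3),\qquad\Delta=m(\hat w)-m(v).
\]
Let $q_j=p(w-j\alpha)$, which is nondecreasing in $j$, and $\Lambda=\sum_{j<\tau}q_j$. All states of the cycle lie in $\mathcal I=[w-\alpha\tau,w+\alpha\tau]$. Let $\omega$ be the increase of $m$ over $\mathcal I$. By concavity of $m$ and monotonicity of $q_j$,
\begin{equation}
\omega\le2[m(w)-m(w-\alpha\tau)]\le2\alpha\sum_{j=1}^{\tau}q_j\le2\alpha(1+\Lambda),\qquad\tau p(w)\le\Lambda .
\label{e:omega}
\end{equation}
Since $2\theta\tau\le2/3$, any two weights $\rho_n$ with $s\le n\le s'$ are within a factor $2$ of each other, and
\begin{equation}
|\rho_n/\rho'-1|\le e^{2\theta\tau}-1\le3\theta\tau .
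\label{e:weights}
\end{equation}

\headit{Step 3: one measurement serves the whole cycle.}
Let $s\le n<s'$. Split the integral in $R_n$ at $\hat w$. By Lemma~\ref{t:kernel}(a), whichever side of $\hat w$ contains $v$,
\[
\int_v^{w_n}J_n(t;u_n)\,dm(t)\le J_n(\hat w;u_n)\,\Delta+\omega .
\]
Put $\zeta_n=(\rho_n/\rho')J_n(\hat w;u_n)$. Every agent's command moves by at most $5\alpha/4$ per step, and $|n-\hat n|\le\tau$. So Lemma~\ref{t:kernel}(b) and \eqref{e:weights} give
\[
|\zeta_n-\hat J|\le\big(3\theta+\tfrac54\alpha L+\gamma\big)\tau\le\beta\tau .
\]
Also $|\zeta_n-\hat J|\le3$, so $|\zeta_n-\hat J|\le\iota$. With $\Delta_-=\max(-\Delta,0)$ it follows that
\[
\zeta_n\Delta\le(\hat J+\iota)\Delta+2\iota\Delta_- .
\]
Because $p$ is nonincreasing and $v-w\le2$,
\[
\Delta_-\le\omega+\max\{m(v)-m(w),0\}\le\omega+2p(w).
\]
By \eqref{e:omega}, $2\iota\Delta_-\le6\omega+4\beta\Lambda$. Now sum over the $2\tau$ steps, using $\rho_n\le2\rho'$ and $z=\hg_{\hat n}+\iota$:
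\begin{equation}
\sum_{n=s}^{s'-1}\rho_n\int_v^{w_n}J_n(t;u_n)\,dm(t)\le2\tau\rho'\big[z\Delta+(\hat J-\hg_{\hat n})\Delta+8\omega+4\beta\Lambda\big].
\label{e:cycle1}
\end{equation}

\headit{Step 4: the potential.}
On $\mathcal I$ we have $|V'-\Delta|\le\omega$. Truncation at $1$ does not increase $V$, and $|z|\le4$. Hence
\[
V(w')\le V(w-\alpha\tau z/4)\le V(w)-\tfrac14\alpha\tau z\Delta+\alpha\tau\omega .
\]
Multiply by $8\rho'/\alpha$ and use \eqref{e:weights} at $n=s$:
\begin{equation}
2\tau\rho'z\Delta\le\frac8\alpha\big[\rho_sV(w)-\rho'V(w')\big]+\tau\rho'\Big[\frac{24\theta}\alpha V(w)+8\omega\Big].
\label{e:cycle2}
\end{equation}
Next, since $\alpha\tau\le2$, we have $0\le V(w-\alpha\tau)\le V(w)-\alpha\tau V'(w)+2\omega$. Convexity then gives, for $0\le j<\tau$,
\[
V(w-j\alpha)\ge V(w)-j\alpha V'(w)\ge(1-j/\tau)V(w)-2\omega .
\]
Keeping only the back-off steps and using $\rho_n\ge\rho'/2$,
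\begin{equation}
\sum_{n=s}^{s'-1}\rho_nV(w_n)\ge\tau\rho'\big[\tfrac14V(w)-\omega\big].
\label{e:cycle3}
\end{equation}
Combining \eqref{e:cycle1}--\eqref{e:cycle3} with $V(w)\le2$ and $\bmu\le1$ yields the pathwise bound
\begin{equation}
\begin{aligned}
\sum_{n=s}^{s'-1}\rho_nR_n&\le\frac8\alpha\big[\rho_sV(w)-\rho_{s'}V(w')\big]+\tau\rho'\big[2\chi+25\omega+8\beta\Lambda\big]+M,\\
M&:=2\tau\rho'\Delta\,(\hat J-\hg_{\hat n}).
\end{aligned}
\label{e:cycle}
\end{equation}

\headit{Step 5: expectations.}
The start $s$ of each cycle is a stopping time. The event $\{\tau>j\}$ belongs to $\clF_{s+j}$, and on it $w_{s+j}=w-j\alpha$. By \eqref{e:unbiased}, the law of $\tau$ given $\clF_s$ satisfies the hypothesis of Lemma~\ref{t:hazard}, whatever the other agents do. With \eqref{e:omega} and $\rho'\le2\rho_s$, this gives
\[
\E\big[\tau\rho'(2\chi+25\omega+8\beta\Lambda)\mid\clF_s\big]\le c(\chi+\alpha L)\,\rho_s\E[\tau\mid\clF_s].
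\]
For the noise term, write
\[
M=\sum_{j\ge0}\mathbf 1\{\tau>j\}\,b_j\,e_{s+j}\big(J_{s+j}(w_{s+j};u_{s+j})-\hg_{s+j}\big),
\]
where $b_j=2(j+1)\rho_{s+2j+2}[m(w-j\alpha)-m(v)]$. This coefficient is $\clF_s$-measurable, and $|b_j|\le8(j+1)\rho_s$ on $\{\tau>j\}$. Condition the $j$th term on $\clF_{s+j}$ and apply \eqref{e:unbiased}:
\[
\E[M\mid\clF_s]\le8\varepsilon_m\rho_s\sum_{j\ge0}(j+1)q_j\Prob\{\tau>j\mid\clF_s\}=8\varepsilon_m\rho_s\E[\tau\mid\clF_s].
\]
Finally, $\rho_s\tau\le\sum_{n=s}^{s'-1}\rho_n$. Take expectations in \eqref{e:cycle} and sum over all cycles. The series converge absolutely, since $\tau$ is bounded and $\sum_n\rho_n<\infty$. The potential terms telescope, and $V(w_0)\le1/2$. Thus
\[
\sum_{n\ge0}\rho_n\E[R_n]\le\frac{4\rho_0}\alpha+c(\alpha L+\varepsilon_m+\chi)\sum_{n\ge0}\rho_n .
\]
Summing over agents and using \eqref{e:split} proves the lemma.
\end{proof}

In the next two proofs we use $\sum_n\rho_n|n-N|^k\le c\,\theta^{-k-1}$ for $k=0,1,2$. We also use the following consequence of (A1), in which $x=\varphi(u_N^*,\Phi)$ and $x'=\varphi(u_n^*,\Phi)$:
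\begin{equation}
F_n(u_N^*)-F_n^*\le F_N^*-F_N(u_n^*)+\gamma|n-N|\,\E\|x-x'\|_1 .
\label{e:drift}
\end{equation}

\headit{Proof of Theorem~\ref{t:convex}.}
By (A1) and (A2), $\clE(N,T)\le1$. So \eqref{e:main1} is trivial if $T<6/\alpha$. It is also trivial if $\gamma>\alpha$, because then $1/(\alpha T)+\gamma T\ge2$.

Otherwise, apply Lemma~\ref{t:weighted} with $\bmu=0$, $\theta=1/T$ and $v=u_N^*$, so that $\chi=24/(\alpha T)$. The right side of \eqref{e:drift} is at most $d\gamma|n-N|$. Hence
\[
\frac1d\sum_{n\ge0}\rho_n\E[F_n(u_n)-F_n^*]\le\frac4\alpha+cT\Big[\alpha L+\varepsilon_m+\frac1{\alpha T}\Big]+c\gamma T^2 .
\]
Every term on the left is nonnegative, and $\rho_n\ge1/e$ for $N\le n<N+T$. Dividing by $T$ gives \eqref{e:main1}. \qed

\medskip
The strongly convex case needs a growth property of the non-convex function $F_n$.

\begin{lemma}
\label{t:growth}
Under (A1)--(A3), $F_n(u)-F_n^*\ge\frac\mu2\E\|\varphi(u,\Phi)-\varphi(u_n^*,\Phi)\|^2$ for all $u\in[0,1]^d$.
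\end{lemma}

\begin{proof}
Let $v^i$ be the smallest point of $[0,1]$ with $m_i(v^i)=m_i(u_n^{*i})$. Responses are monotone, so $\varphi(v,\Phi)=\varphi(u_n^*,\Phi)$ almost surely, and $v$ is a minimizer. Change its $i$th entry to $v^i+\delta\in[0,1]$. Smoothness and \eqref{e:fubini} give
\[
0\le\int_{v^i}^{v^i+\delta}K^i_n(t;v)\,dm_i(t)+\frac L2|\delta|\,\big|m_i(v^i+\delta)-m_i(v^i)\big| .
\]
Suppose that $t>v^i$ and $p_i(t)>0$. For $0<\delta\le t-v^i$ the increment of $m_i$ is positive, so (A3) yields $K^i_n(t;v)\ge-L\delta/2$. Letting $\delta\to0$ shows $K^i_n(t;v)\ge0$.

Suppose that $t<v^i$. For $t-v^i\le\delta<0$ the increment is nonzero by minimality of $v^i$, and the same argument shows $K^i_n(t;v)\le0$.

It follows that $\int_{v^i}^{u^i}K^i_n(t;v)\,dm_i(t)\ge0$ for every $u^i$. The claim now follows from \eqref{e:fubini} and strong convexity of $g^{(n)}$ at $\varphi(v,\Phi)$.
\end{proof}

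\headit{Proof of Theorem~\ref{t:strong}.}
The bound \eqref{e:strong} is trivial if $\gamma>\alpha$. Otherwise, apply Lemma~\ref{t:weighted} with $\theta=\alpha\bmu/100$ and $v=u_N^*$, so that $\chi=0$. By \eqref{e:drift} and Lemma~\ref{t:growth},
\[
F_n(u_N^*)-F_n^*\le\sum_i\E\Big[-\frac\mu2(x^i-x'^i)^2+\gamma|n-N|\,|x^i-x'^i|\Big]\le\frac{d\gamma^2(n-N)^2}{2\mu}.
\]
Therefore
\[
\frac1d\sum_{n\ge0}\rho_n\E[F_n(u_n)-F_n^*]\le\frac{4e^{-\theta N}}\alpha+\frac{c(\alpha L+\varepsilon_m)}\theta+\frac{c\gamma^2}{\mu\theta^3}.
\]
On the window $N\le n<N+T$ we have $\rho_n\ge1/e$. Since $1/T\le\theta\le\alpha$ and $\mu\ge\bmu$, dividing by $T$ gives \eqref{e:strong}. The mean-square bound is Lemma~\ref{t:growth}, applied conditionally on $\clF_n$. \qed

\headit{Proof of Proposition~\ref{t:limits}~(i).}
Divide time into blocks of length $B$, and give each block an independent uniform sign $\sigma$. Let
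\[
g^{(n)}(x)=\tfrac\mu2\big(x-\tfrac12\big)^2+\sigma\delta_nx,\qquad0\le\delta_n\le(20B)^{-1/2}.
\]
The derivative is bounded by $3/4$ on $[0,1]$. Let $\hg_n\in\{-1,1\}$ have this derivative as its mean.

For two such variables with means $a$ and $b$, the relative entropy is at most $(a-b)^2/(1-b^2)$. Flipping the sign of a block thus contributes at most $10\delta_n^2$ per step, and at most $1/2$ over the block. By Pinsker's inequality, $\sigma(u_n-\frac12)\ge0$ with probability at least $1/4$ at each step. On this event the gap is at least $\frac12\delta_n^{1+\mu}$.

For the static claim, use one block with $B=N+T$ and $\delta_n=(20B)^{-1/2}$, and choose the worse sign.

For the tracking claim, take $B=\lfloor(5\gamma^2)^{-1/3}\rfloor$ and $\delta_n=\gamma\,\mathrm{dist}(n,B\mathbb Z)$. The gradient then drifts by at most $\gamma$ per step, and the expected gap averaged over a block is at least $c_0\gamma^{(1+\mu)/3}$. The gaps are bounded, so the reverse Fatou lemma provides a deterministic sequence of signs with the stated property. \qed

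\headit{Proof of Proposition~\ref{t:limits}~(ii).}
Computing a maximum cut in a $3$-regular graph is NP-hard \cite{AK}. Given such a graph on $\{1,\dots,k\}$ with edge set $E$, add an agent $0$ and set
\[
\begin{aligned}
Q(x)&=\sum_{\{i,j\}\in E}(x^i+x^j)^2+\sum_{i=1}^k(x^i)^2,\\
g(x^0,x)&=Q(x)+\tfrac{35}2(3-4x^0)\sum_{i=1}^kx^i+1226\,k\,(2-x^0)^2 .
\end{aligned}
\]
The quadratic part of $g$ dominates $\sum_i(x^i-35x^0)^2+k(x^0)^2$, so $g$ is strongly convex. It is decreasing in $x^0$ on the unit cube, so $u^0=1$ is optimal. With this choice and $\tilde u^i=\min(u^i,1/2)$, up to a known additive constant,
\[
2F(u)=Q(\tilde u)+Q(u)+\tfrac{35}2\sum_i(\tilde u^i-u^i).
\]
Since $0\le\partial_iQ\le14$, this is nondecreasing in $u^i$ on $[0,1/2]$ and decreasing on $[1/2,1]$. The minimum is therefore attained on $\{0,1\}^k$. There $\tilde u=u/2$ and $Q(u)=7\sum_iu^i-\mathrm{cut}(u)$, so the right side equals $-\frac54\mathrm{cut}(u)$. \qed

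\headit{Proof of Theorem~\ref{t:indep}.}
Here let $m_i(t)=\E[\Proj_{I^i}(t)]$, which is nondecreasing and $1$-Lipschitz, and define $V_i$ as before. Put $W_n=\sum_iV_i(u^i_n,v^i)$, so that $0\le W_n\le d/2$. Let $h^i_n=\partial_ig^{(n)}(u^i_n,x_n^{-i})$.

Given $\clF_n$, the variable $h^i_n$ depends only on the intervals of the other agents, so it is independent of $I^i_{n+1}$. Taking conditional expectations in Lemma~\ref{t:path} gives
\[
F_n(u_n)-F_n(v)+\mu W_n\le\sum_i\E[h^i_n\mid\clF_n]\,\big[m_i(u^i_n)-m_i(v^i)\big].
\]
Projection onto $[0,1]$ does not increase $V_i(\cdot,v^i)$, whose derivative is $1$-Lipschitz. Hence
\[
W_{n+1}\le W_n-\alpha_n\sum_ih^i_n\big[m_i(u^i_n)-m_i(v^i)\big]+\tfrac12\alpha_n^2d .
\]
Together these give
\[
\E[F_n(u_n)-F_n(v)]\le\Big(\frac1{\alpha_n}-\mu\Big)\E[W_n]-\frac1{\alpha_n}\E[W_{n+1}]+\frac{\alpha_nd}2 .
\]
For $\alpha_n=N^{-1/2}$ the sum over $n<N$ is at most $\frac12d\sqrt N+\frac12d\sqrt N$. For $\alpha_n=1/(\mu(n+1))$ the terms in $W$ telescope to a nonpositive number, and $\sum_{n<N}\alpha_n\le(1+\log N)/\mu$. \qed

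\end{document}
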